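# The complexity of exact sensitivity analysis for affine weak vector variational inequalities on polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine how far the known upper estimate for the contingent derivative of the gap function of a weak vector variational inequality can be sharpened, when the feasible set is a polytope and the $m$ criteria are ordered componentwise. We first find the smallest estimate that uses the operator only through its value and Hadamard directional derivative. It is exact for strongly monotone operators and for affine operators with $m\le2$. Then, we construct affine monotone problems in which both estimates describe a given polytope in the unit cube, while the derivative describes only its 0–1 points. For rational affine data, membership in the derivative is decidable in polynomial time for $m\le2$, NP-complete for each fixed $m\ge3$, and $\exists\mathbb R$-complete for variable $m$. If the operator is also strongly monotone, the problem is polynomial for $m\le3$ and NP-complete otherwise.

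*Keywords:* Contingent derivative, Gap function, Weak vector variational inequality, Computational complexity

*2020 MSC:* 49K40, 90C29, 90C31, 90C60.

## 1. Introduction

Vector variational inequalities go back to Giannessi [7]. Given $K\subseteq\mathbb R^n$ and $F:\mathbb R^n\to\mathbb R^{m\times n}$, the weak vector variational inequality (WVVI) asks for $x\in K$ such that $F(x)(x-z)\notin\operatorname{int}\mathbb R^m_+$ for all $z\in K$. Its gap function [6] is
$$W(x):=\operatorname{WMax}G(x),\qquad G(x):=F(x)(x-K),\qquad x\in\mathbb R^n .$$
A point $x\in K$ is a solution exactly when $0\in W(x)$.

The basic sensitivity result is the estimate
$$DW(\hat x,\hat y)(u)\subseteq \operatorname{WMax}DG(\hat x,\hat y)(u). \tag{1.1}$$
Li, Yan and Chen [10] obtained it under a coerciveness condition. Minty, second-order and generalized versions were studied in [13, 11, 20]. Sun, Chai, Guo and Zeng [18] computed $DG$ and proved (1.1) for Hadamard directionally differentiable $F$ and compact $K$, under a derivability condition that every polytope satisfies.

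In parametric vector optimization, reverse inclusions and exact formulas are known under domination or proper efficiency assumptions; see Tanino [19] and, recently, Bao and Cao [3]. Hardness results are known for perturbations of finite size in multiobjective linear programming [8, 9]. We know of no earlier result on the complexity of $DW$.

Motivated by [18], we ask whether (1.1) can be turned into an exact formula that is as easy to evaluate. For affine $F$ and a polytope $K$ given by rational inequalities, membership in the right side of (1.1) is decided by linear programming. For the left side, we prove the following classification.

| Affine operator | $m\le2$ | $m=3$ | fixed $m\ge4$ | variable $m$ |
|---|---|---|---|---|
| monotone, or arbitrary | P | NP-complete | NP-complete | $\exists\mathbb R$-complete |
| strongly monotone | P | P | NP-complete | NP-complete |

In every polynomial case we give an exact formula, with no proper efficiency assumption. In every other case, no exact formula has a polynomial-time membership test unless P = NP.

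Section 2 collects notation and known facts. Section 3 derives the best first-order estimate. Section 4 contains the examples and lower bounds, and Section 5 proves the matching upper bounds.

## 2. Preliminaries

From now on, $K=\{z\in\mathbb R^n\mid Hz\le h\}$ is nonempty and bounded, and $F$ is continuous, with rows $F_1,\dots,F_m$. We write $\mathbf 1$ for a vector of ones, $e_i$ for unit vectors, $\Delta:=\{\lambda\in\mathbb R^m_+\mid\mathbf 1^T\lambda=1\}$, and $\operatorname{cone}S:=\mathbb R_+S$. The set $\operatorname{WMax}S$ consists of the $y\in S$ with $(y+\operatorname{int}\mathbb R^m_+)\cap S=\emptyset$.

**Definition 2.1.** The contingent cone $T(S,x)$ consists of all $u$ such that $x+t_ju_j\in S$ for some $t_j\downarrow0$ and $u_j\to u$. The contingent derivative $DM(x,y)$ of a set-valued map $M$ has graph $T(\operatorname{gph}M,(x,y))$. The Hadamard directional derivative $d_HF(x;u)$ is the limit of $(F(x+tu')-F(x))/t$ as $t\downarrow0$ and $u'\to u$.

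**Definition 2.2.** Suppose that $(F_i(x)-F_i(x'))(x-x')\ge c\|x-x'\|^2$ for all $i$ and all $x,x'\in\mathbb R^n$. We call $F$ monotone if this holds with $c=0$, and strongly monotone if it holds with some $c>0$.

For a nonempty face $Q$ of $K$, let $N_Q$ be the set of $\zeta$ such that every point of $Q$ maximizes $\zeta^Tz$ on $K$. This cone is generated by the rows of $H$ that are active on all of $Q$. Put
$$E_Q:=\{x\mid -F(x)^T\lambda\in N_Q\text{ for some }\lambda\in\Delta\}.$$
A point of a convex set is weakly maximal if and only if it maximizes some $\lambda\in\Delta$. Hence
$$W(x)=\bigcup_{Q:\ x\in E_Q}F(x)(x-Q). \tag{2.1}$$

Complexity refers to rational data in the Turing model. The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the truth of existential sentences over the reals. It contains NP [16]. A set is *LP-represented* if it is given as an affine image of a rational polyhedron.

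**Lemma 2.3.** *The following facts are known.*

(i) [17] *Linear optimization over LP-represented sets takes polynomial time. LP representations of their sums, intersections, affine images and preimages are computable in polynomial time. By duality, so are those of their polar cones and their normal cones at rational points.*

(ii) [4, Chapter 14] *Sentences over the reals in a fixed number of variables, with densely encoded polynomials, are decidable in polynomial time.*

(iii) [4, Chapter 14] *There is a polynomial $p$ with the following property. A subset of $\mathbb R$ defined by an existential formula of length $\ell$ and degree at most four is also defined by sign conditions on integer polynomials whose coefficients have at most $2^{p(\ell)}$ bits.*

(iv) [1] *Deciding whether rational polynomials of degree at most two have a common zero in $[1/2,2]^N$ is $\exists\mathbb R$-hard.*

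## 3. Differential Properties of the Gap Function on a Polytope

Fix $(\hat x,\hat y)\in\operatorname{gph}W$ and a direction $u$, and assume that $F$ is Hadamard directionally differentiable at $\hat x$. After a translation, $\hat x=0$. We abbreviate the derivatives at $(0,\hat y)$ to $DG(u)$ and $DW(u)$, and set
$$A:=-F(0),\qquad B:=-d_HF(0;u),\qquad \Omega:=\{z\in K\mid Az=\hat y\}.$$
For a face $Q$, define
$$D_Q:=-Au+B(Q\cap\Omega)+\operatorname{cone}(AQ-\hat y).$$
Thus $v\in D_Q$ means that
$$v=-Au+Bz+r(Az'-\hat y)\quad\text{for some } z\in Q\cap\Omega,\ z'\in Q,\ r\ge0. \tag{3.1}$$

We begin by applying the argument of [18, Theorem 3.2] to each face.

**Lemma 3.1.** *We have $DG(u)=D_K$ and*
$$DW(u)=\bigcup\{D_Q\mid u\in T(E_Q,0)\}.$$

*Proof.* Let $t_j\downarrow0$, $u_j\to u$ and $x_j=t_ju_j$. Then $-F(x_j)=A+t_jB_j$ with $B_j\to B$. For $z_j\in Q$, put
$$v_j:=\frac{F(x_j)(x_j-z_j)-\hat y}{t_j}=F(x_j)u_j+B_jz_j+\frac{Az_j-\hat y}{t_j}.$$
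Suppose that $v_j\to v$. Along a subsequence, $z_j\to z\in Q$. The last term then converges, so $z\in\Omega$. Its limit belongs to the finitely generated cone $\operatorname{cone}(AQ-\hat y)$, and therefore $v\in D_Q$.

Conversely, given (3.1), the points $z_j=z+t_jr(z'-z)$ lie in $Q$ for large $j$ and give $v_j\to v$, whatever the sequences $t_j$ and $u_j$ are. Taking $Q=K$ proves the first formula. The second follows from (2.1), since there are finitely many faces. □

For $\lambda\in\Delta$ and $\mu\in\mathbb R^m_+$, let $Q(\lambda,\mu)$ be the possibly empty face of points that maximize both
$$\lambda^TAz\qquad\text{and}\qquad\lambda^TBz+\mu^TAz$$
on $K$. Define
$$R(u):=\bigcup_{\lambda\in\Delta,\ \mu\in\mathbb R^m_+}D_{Q(\lambda,\mu)} .$$
The next theorem identifies $R(u)$ as the best first-order estimate.

**Theorem 3.2.**

(i) $DW(u)\subseteq R(u)\subseteq\operatorname{WMax}DG(u)$.

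(ii) *If $F$ is strongly monotone, then $DW(u)=R(u)$.*

(iii) *There is a continuous $\tilde F$ with $\tilde F(x)-F(x)=o(\|x\|)$ whose gap function satisfies $D\tilde W(u)=R(u)$.*

(iv) *If $F$ is affine and $m\le2$, then $DW(u)=R(u)$.*

*Proof.* (i) Let $u\in T(E_Q,0)$. There are $t_j\downarrow0$, $B_j\to B$ and $\lambda_j\to\lambda$ in $\Delta$ with $(A+t_jB_j)^T\lambda_j\in N_Q$. Hence $A^T\lambda\in N_Q$. Moreover, $B_j^T\lambda_j$ lies in the closed cone $N_Q-A^T\mathbb R^m_+$. So $B^T\lambda+A^T\mu\in N_Q$ for some $\mu\ge0$. Thus $Q\subseteq Q(\lambda,\mu)$, and Lemma 3.1 gives the first inclusion.

Now let (3.1) hold with $Q=Q(\lambda,\mu)$. Then $\lambda^T$ is nonpositive on $AK-\hat y$ and vanishes at $Az'-\hat y$. Also, $z$ maximizes $\lambda^TB$ on $\Omega$. Hence $v$ maximizes $\lambda^Ty$ on $D_K$, which gives the second inclusion.

For the remaining parts, given a nonempty $Q=Q(\lambda,\mu)$ and $t>0$, put
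$$\lambda_t:=\lambda+t\mu,\qquad \zeta_t:=A^T\lambda+t(B^T\lambda+A^T\mu)\in N_Q .$$
Then $\delta_t:=\zeta_t+F(tu)^T\lambda_t=o(t)$.

(ii) The map $x\mapsto F(x)^T\lambda_t$ is continuous and strongly monotone with constant $c$. By the Browder–Minty theorem it is onto $\mathbb R^n$. Choose $x_t$ with $F(x_t)^T\lambda_t=-\zeta_t$. Then $x_t\in E_Q$ and $\|x_t-tu\|\le\|\delta_t\|/c=o(t)$. So $u\in T(E_Q,0)$, and Lemma 3.1 applies.

(iii) If $u=0$, take $\tilde F=F$, since $0\in E_Q$ for each nonempty $Q=Q(\lambda,\mu)$. Otherwise let $t_j=2^{-j}$. Fix one pair $(\lambda,\mu)$ for each nonempty face of this form. Assign these finitely many pairs to the indices $j$, each infinitely often.

Let $\chi_j:\mathbb R^n\to[0,1]$ be continuous, equal to $1$ at $t_ju$, and supported in the ball of radius $t_j\|u\|/4$ about that point. These balls are disjoint. Using the pair assigned to $j$ in the $j$th term, set
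$$\tilde F(x):=F(x)-\sum_j\chi_j(x)\frac{\mathbf 1\,\delta_{t_j}^T}{\mathbf 1^T\lambda_{t_j}} .$$
Then $\tilde F-F=o(\|x\|)$, so $R(u)$ is unchanged. Since $-\tilde F(t_ju)^T\lambda_{t_j}=\zeta_{t_j}$, Lemma 3.1 and (i) give $D\tilde W(u)=R(u)$.

(iv) Let (3.1) hold with $Q=Q(\lambda,\mu)$, and put $d=r(z'-z)$. For small $t>0$, we have $z+td\in Q$ and
$$y_t:=(A+tB)(z+td-tu)=\hat y+tv+O(t^2),\qquad y_t\in G(tu).$$
Since $(A+tB)^T\lambda_t=\zeta_t+t^2B^T\mu$, there is a constant $\kappa$ such that
$$\lambda_t^T(y-y_t)\le\kappa t^2\qquad\text{for all }y\in G(tu). \tag{3.2}$$
It suffices to find $\tilde y_t\in W(tu)$ within $O(t^2)$ of $y_t$. If every $\lambda_i$ is positive, take a Pareto maximal point $\tilde y_t\ge y_t$ of $G(tu)$ and use (3.2).

Otherwise, we may assume that $m=2$ and $\lambda=(1,0)$. Denote rows by subscripts. Let $Z$ consist of the maximizers of $B_1$ among the maximizers of $A_1$ on $K$. For small $t$ and $z^*\in Z$, the point $y_t^*:=(A+tB)(z^*-tu)$ has the largest first coordinate in $G(tu)$, so it lies in $W(tu)$.

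If $\mu_2=0$, then $Q\subseteq Z$ and we take $\tilde y_t=y_t$. Let $\mu_2>0$. For $w\in Q$ and $z^*\in Z$,
$$0\le B_1(z^*-w)\le\mu_2A_2(w-z^*).$$
If $z\notin Z$, this gives $A_2z>A_2z^*$, and so $(y_t)_2>(y^*_t)_2$ for small $t$. If $z\in Z$, choose $z^*=z$. Then $A_1d=0$, $A_2d\ge0$ and $y_t-y_t^*=tAd+t^2Bd$. When $A_2d=0$, take $\tilde y_t=y_t^*$. When $A_2d>0$, we again have $(y_t)_2>(y^*_t)_2$.

In the two cases where $(y_t)_2>(y^*_t)_2$, let $\tilde y_t$ maximize the first coordinate on $\{y\in G(tu)\mid y_2=(y_t)_2\}$. By (3.2), $\tilde y_t-y_t=O(t^2)$. Suppose that some $y\in G(tu)$ exceeds $\tilde y_t$ in both coordinates. Then the segment $[y_t^*,y]$ contains a point with second coordinate $(y_t)_2$ and first coordinate at least $y_1$. This contradicts the choice of $\tilde y_t$. Hence $\tilde y_t\in W(tu)$. □

**Remark 3.3.** For polytopes, Theorem 3.2(i) sharpens [18, Theorem 4.2]. The gain can be strict. If $K=[-1,1]$, $F(x)=(x,x+1)^T$ and $\hat y=0$, then $R(1)=\emptyset$, whereas $\operatorname{WMax}DG(1)=\{0\}\times\mathbb R$. By (iii), an upper estimate must contain $R(u)$ if it is valid for all the operators considered here and uses $F$ only through $F(0)$ and $d_HF(0;\cdot)$.

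## 4. Lower Bounds for Sensitivity Analysis

In all examples of this section, $\hat x=0$ solves the WVVI, $\hat y=0$, and $u$ is a feasible direction. We first embed parametric linear problems in monotone ones.

**Lemma 4.1.** *Let $K_0\subseteq\mathbb R^{n_0}$ be a polytope containing $0$. Let $M(\pi)=M_0+\sum_{j=1}^l\pi_jM_j$ be an $m\times n_0$ matrix, where $M_0^T\lambda=0$ for some $\lambda\in\Delta$. Define*
$$K:=K_0\times[-1,1]^l,\qquad F(\xi,\pi)(z,\omega):=-M(\pi)z+(M(\omega)-M_0)\xi,\qquad u:=(0,e_1).$$
*For a face $Q$ of $K_0$, put*
$$D^0_Q:=M_1(Q\cap\ker M_0)+\operatorname{cone}(M_0Q),\qquad E^0_Q:=\{\pi\mid M(\pi)^T\lambda\in N_Q\text{ for some }\lambda\in\Delta\}.$$
*Then $F$ is affine and monotone, $0$ solves the WVVI, $DG(u)=D^0_{K_0}$, and*
$$DW(u)=\bigcup\{D_Q^0\mid e_1\in T(E_Q^0,0)\}.$$

*Proof.* The operator is affine and $(F(x)-F(0))x=0$, so it is monotone. The set $G(0)=M_0K_0$ is orthogonal to an element of $\Delta$, so $0\in W(0)$. We have $A(z,\omega)=M_0z$, $B(z,\omega)=M_1z$ and $Au=0$. For each nonempty face $Q\times Q'$ of $K$,
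$$D_{Q\times Q'}=D_Q^0,\qquad \{0\}\times E_Q^0\subseteq E_{Q\times Q'}\subseteq\mathbb R^{n_0}\times E_Q^0 .$$
Now apply Lemma 3.1. □

Our main example shows that (1.1) can lose as much as the linear relaxation of an arbitrary 0–1 program.

**Theorem 4.2.** *Let $P\subseteq[0,1]^N$ be a rational polytope with more than one point, given by inequalities. Let $L$ be a rational $k\times N$ matrix, $k\ge0$. One can construct in polynomial time an affine monotone WVVI with $m=k+3$, a direction $u$, and an injective affine map $J$ such that*
$$\begin{aligned}\operatorname{WMax}DG(u)=R(u)&=J\big(\mathbb R\times\mathbb R_+\times L(P)\big),\\ DW(u)&=J\big(\mathbb R\times\mathbb R_+\times L(P\cap\{0,1\}^N)\big).\end{aligned}$$

*Proof.* Choose a rational $z^0\in P$ by linear programming, and let
$$S:=\{(z,s)\mid z\in P,\ 0\le s_i\le\min\{z_i,1-z_i\}\text{ for all }i\},$$
$$K_0:=([-1,1]\times S)-(0,z^0,0).$$
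We label the faces of $K_0$ by those of $[-1,1]\times S$. Write $\sigma=\mathbf 1^Ts$, and define
$$J_0(\alpha,\beta,\gamma):=(\alpha,\beta,\gamma,-\alpha-\mathbf 1^T\gamma),\qquad J(\alpha,\beta,\gamma):=J_0(\alpha,\beta,\gamma-Lz^0),$$
where $\alpha,\beta\in\mathbb R$ and $\gamma\in\mathbb R^k$. With parameters $\pi=(t,w)\in\mathbb R\times\mathbb R^N$, set
$$M(t,w)(p,z,s):=(w^Tz-tp)\mathbf 1+J_0(p+t\sigma,\ \sigma,\ tLz).$$
For $\lambda\in\Delta$, the functional $\lambda^TM(t,w)$ equals
$$(\lambda_1-\lambda_m-t)p+\big(t(\lambda_1-\lambda_m)+\lambda_2\big)\sigma+w^Tz+t\sum_{j=1}^k(\lambda_{j+2}-\lambda_m)(Lz)_j. \tag{4.1}$$

Let $\bar\lambda_2=0$ and $\bar\lambda_i=1/(k+2)$ for $i\ne2$. Then $M_0^T\bar\lambda=0$, so Lemma 4.1 applies. Also $M_1^T\bar\lambda+M_0^Te_1=0$, so $Q(\bar\lambda,e_1)=K$. By Theorem 3.2(i), $R(u)=\operatorname{WMax}DG(u)=DG(u)$.

Since $M_0(p,z,s)=J_0(p,\sigma,0)$, a face meeting $\ker M_0$ has the form $Q=[-1,1]\times Q'$. For such a face,
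$$D^0_Q=J\big(\mathbb R\times\operatorname{cone}\sigma(Q')\times L\{z\mid (z,0)\in Q'\}\big). \tag{4.2}$$
As $P$ contains a point that is not binary, taking $Q'=S$ proves the first formula.

Suppose that such a face satisfies $e_1\in T(E_Q^0,0)$. Then all its points maximize (4.1) for some $\lambda$, $w$ and $t>0$. The coefficient of $p$ must vanish, so the coefficient of $\sigma$ is $t^2+\lambda_2>0$. Consequently, $s_i=\min\{z_i,1-z_i\}$ throughout $Q'$. Thus $(z,0)\in Q'$ forces $z$ to be binary. By (4.2), the inclusion "$\subseteq$" holds in the second formula.

Conversely, let $b\in P\cap\{0,1\}^N$. For $0<t<1$, choose
$$\lambda=(1-t)\bar\lambda+te_1,\qquad w=t^2(2b-\mathbf 1).$$
On $[-1,1]\times S$, the functional (4.1) is now $t^2(\sigma-\|z-b\|_1+\mathbf 1^Tb)$. Since $s_i\le|z_i-b_i|$ on $S$, it is maximized on $Q=[-1,1]\times Q'$, where
$$Q'=\{(z,s)\in S\mid s_i=|z_i-b_i|\text{ for all }i\}.$$
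This face does not depend on $t$, and $(t,w)/t\to e_1$. Hence $e_1\in T(E^0_Q,0)$.

The face $Q'$ contains $(b,0)$. It also contains a point with $\sigma>0$, obtained from any $z\in P\setminus\{b\}$ near $b$. By (4.2), $J(\mathbb R\times\mathbb R_+\times\{Lb\})\subseteq DW(u)$. □

**Corollary 4.3.** *For affine monotone problems, the following hold.*

(i) *With $m=3$, it is NP-hard to distinguish instances where both sides of (1.1) are the same half-plane containing $0$ from instances where the left side is empty.*

(ii) *With $m=4$ and $n=3N+2$, the set $DW(u)$ can have $2^N$ connected components while the right side of (1.1) is convex.*

*Proof.* For (i), take a 3-SAT formula with three distinct variables in each clause. Let $P\subseteq[0,1]^N$ require the literals $z_i$ or $1-z_i$ of each clause to have sum at least $1$. Then $P$ contains a neighbourhood of $\frac12\mathbf 1$, and its binary points are the satisfying assignments. Apply Theorem 4.2 with $k=0$.

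For (ii), take $P=[0,1]^N$ and $Lz=\sum_i2^{i-1}z_i$. □

**Remark 4.4.** Forcing integrality by maximizing variables $s_i\le\min\{z_i,1-z_i\}$ is a known device in bilevel programming [2]. Here the maximization comes from the term $t^2\sigma$, which is the product of first-order changes in the operator and in the weight. No first-order estimate detects it. In particular, Theorem 3.2(iv) fails for $m=3$, and monotonicity cannot replace strong monotonicity in Theorem 3.2(ii).

**Theorem 4.5.** *If $m$ is part of the input, deciding whether $0\in DW(u)$ is $\exists\mathbb R$-hard, even for affine monotone $F$ and $K=[-1,1]^n$.*

*Proof.* In Lemma 2.3(iv), substitute $\frac12+\frac{3N}2a_i$ for the $i$th variable and add the equations $a_i+a_{N+i}=1/N$. Then homogenize by means of $\mathbf 1^Ta=1$. After renaming the dimension, this shows that it is $\exists\mathbb R$-hard to decide whether quadratic forms $a^TV_ja$ have a common zero in the unit simplex of $\mathbb R^N$.

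For $\pi=(t,w)\in\mathbb R^{1+N}$ and $\gamma=(\alpha,\beta)\in\mathbb R^{2N}$, consider
$$\beta=t\alpha,\qquad(\mathbf 1^T\alpha)w=t\beta,\qquad w^TV_j\alpha=0\quad\text{for all }j. \tag{4.3}$$
Write this system as $f(\pi)\gamma=0$, where the matrix $f(\pi)$ is affine in $\pi$ and has $\nu$ rows. Let $K_0=[-1,1]^{2\nu}$, and define $M$ by
$$M(\pi)^T(\gamma,s,s'):=\big(f(\pi)\gamma-s,\ -f(\pi)\gamma-s'\big).$$
The matrix $M_0$ is injective. So $K_0$ is the only face that meets $\ker M_0$, and $D^0_{K_0}=\operatorname{im}M_0$.

A nonnegative vector in $\ker M(\pi)^T$ has $s=s'=0$. Since $N_{K_0}=\{0\}$, we have $\pi\in E^0_{K_0}$ if and only if (4.3) has a nonzero solution $\gamma\ge0$. This holds at $\pi=0$, so Lemma 4.1 applies.

For $t>0$, it holds exactly when $w=t^2a$ for a common zero $a$ in the simplex, namely $a=\alpha/\mathbf 1^T\alpha$. Therefore $DW(u)=\operatorname{im}M_0$ if a common zero exists, and $DW(u)=\emptyset$ otherwise. □

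For strongly monotone operators, $R(u)$ is exact, but it may itself be hard to evaluate. To show this we use a polygon that touches a parabola only at binary points, an idea due to Pardalos and Vavasis [14] and Matsui [12].

**Theorem 4.6.** *For $m=4$, deciding whether $-e_4\in DW(u)$ is NP-hard, even for affine strongly monotone $F$.*

*Proof.* Let $P$ be the polytope from the proof of Corollary 4.3(i). Let $\Sigma\subseteq\mathbb R^2_+$ consist of all $(\theta_N,\eta_N)$ obtained from $z\in P$, $\theta_0=\eta_0=0$ and
$$\theta_i=\frac{\theta_{i-1}+3z_i}4,\qquad \eta_i=\frac{\eta_{i-1}+6s_i+9z_i}{16},\qquad \max\{0,z_i+\theta_{i-1}-1\}\le s_i\le1 .$$
Here $0\le\theta_i\le1$, and
$$s_i-z_i\theta_{i-1}\ge-\min\{z_i\theta_{i-1},\,(1-z_i)(1-\theta_{i-1})\}\ge-z_i(1-z_i).$$
It follows that
$$16(\eta_i-\theta_i^2)\ge\eta_{i-1}-\theta_{i-1}^2+3z_i(1-z_i).$$
So $\eta_N\ge\theta_N^2$, and equality requires $z$ to be binary. For binary $z$, the choice $s_i=z_i\theta_{i-1}$ gives equality.

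Define the polytopes
$$S_1:=\{(1,\theta,\eta)\mid(\theta,\eta)\in\Sigma\},\qquad S_2:=\{(-\eta',2\theta',-1)\mid(\theta',\eta')\in\Sigma\}.$$
The inner product of these two vectors is $-(\theta-\theta')^2-(\eta-\theta^2)-(\eta'-\theta'^2)$. Thus $P$ has a binary point if and only if
$$a^Tb\ge0\quad\text{for some }a\in S_1,\ b\in S_2. \tag{4.4}$$

By linear programming duality, the polar cone $S_1^\circ$ is the image under a matrix $V$ of a cone given by polynomially many homogeneous inequalities. Intersect the latter cone with a cube centred at $0$ to obtain a polytope $K_1$. Then $0\in K_1$ and $\operatorname{cone}(VK_1)=S_1^\circ$. Write $S_2=\{Uw\mid H'w\le h'\}$ with a bounded system, and put
$$K_2:=\{(w,\rho)\mid H'w\le\rho h',\ 0\le\rho\le1\},\qquad K:=K_1\times K_2\times[0,1].$$
On $K_2$, $\rho=0$ implies $w=0$. For $z=(\xi,w,\rho,\omega)$ and $c:=1+\sum_{i,j}|U_{ij}|$, set
$$F(x)z:=-(V\xi+x_nUw,\ -\rho)+c\,(x^Tz)\mathbf 1,\qquad u:=e_n .$$
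The choice of $c$ makes $F$ strongly monotone. We have
$$Az=(V\xi,-\rho),\qquad Au=0,\qquad Bz=(Uw,0)-c\omega\mathbf 1 .$$
The last coordinate of $Az$ is nonpositive on $K$, so $0$ solves the WVVI. By Theorem 3.2(ii), it remains to prove that $-e_4\in R(u)$ is equivalent to (4.4).

For $\lambda=(\lambda',\lambda_4)$ and $\mu=(\mu',\mu_4)$, the functionals defining $Q(\lambda,\mu)$ are
$$\lambda'^TV\xi-\lambda_4\rho\qquad\text{and}\qquad\mu'^TV\xi+(\lambda'^TUw-\mu_4\rho)-c\omega .$$
Each is maximized separately on the three factors of $K$.

Suppose that $-e_4=Bz+rAz'$, with $z,z'\in Q(\lambda,\mu)$ and $Az=0$. At $z$ we have $V\xi=0$, $\rho=0$, $w=0$ and $\omega=0$. Hence $Bz=0$, and the component $(w',\rho')$ of $z'$ has $\rho'>0$. The first functional now gives $\lambda_4=0$ and $0\ne\lambda'\in S_1^{\circ\circ}=\operatorname{cone}S_1$. The second gives $\lambda'^TUw'=\mu_4\rho'\ge0$. So (4.4) holds with $b=Uw'/\rho'$.

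Conversely, assume (4.4). We may take $b=Uw'$, with $H'w'\le h'$, to maximize $a^Tb$ on $S_2$. Set $\lambda=(a,0)/\mathbf 1^Ta$ and $\mu=(0,a^Tb)/\mathbf 1^Ta$. Both functionals have maximum $0$, attained at $z=0$ and at $z'=(0,w',1,0)$. Hence $-e_4=Az'\in R(u)$. □

## 5. Matching Upper Bounds

In this section $F$ is affine, and the input consists of $K,F,\hat x,\hat y,u$ and a vector $v$. Each $D_Q$ is LP-represented, as one sees by homogenizing the inequalities of $Q$. In particular, $v\in\operatorname{WMax}DG(u)$ is decidable in polynomial time for all $m$.

**Proposition 5.1.** *Deciding whether $v\in R(u)$ is in NP. For $m\le3$, it is in P.*

*Proof.* For the first claim, guess the active constraints of a face $Q$. Check by linear programming that $v\in D_Q$, and that some $\lambda\in\Delta$ and $\mu\ge0$ satisfy $A^T\lambda\in N_Q$ and $B^T\lambda+A^T\mu\in N_Q$.

Repeating a row of $F$ only repeats a coordinate in $DW(u)$ and $R(u)$. So, for the second claim, let $m=3$. Reject unless $v\in\operatorname{WMax}D_K$. The sets
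$$\mathcal E:=(v+Au-B\Omega)\cap\operatorname{cone}(AK-\hat y),\qquad \Lambda:=\{\lambda\in\Delta\mid v\text{ maximizes }\lambda^Ty\text{ on }D_K\}$$
are then nonempty and LP-represented. If $\lambda\in\Lambda$, $z\in\Omega$ and $d=v+Au-Bz\in\mathcal E$, then
$$\hat y\text{ maximizes }\lambda^Ty\text{ on }AK,\qquad\lambda^Td=0,\qquad z\text{ maximizes }\lambda^TB\text{ on }\Omega. \tag{5.1}$$
Fix one such $z$ and call it $z^0$.

For $\lambda\in\Lambda$, the function $\varphi_\lambda(y):=\max\{\lambda^TBz\mid z\in K,\ Az=y\}$ is concave and polyhedral on $AK$. Put
$$\mathcal M_\lambda:=\partial(-\varphi_\lambda)(\hat y)=\{\mu\in\mathbb R^3\mid z^0\text{ maximizes }\lambda^TBz+\mu^TAz\text{ on }K\}.$$
The last description is polyhedral jointly in $(\lambda,\mu)$.

At a point of its domain, a polyhedral convex function has a nonempty polyhedral subdifferential, whose support function is the directional derivative [15, Theorem 23.10]. Thus, for $d\in\mathcal E$, the set $\mathcal M_\lambda(d)$ of maximizers of $\mu^Td$ on $\mathcal M_\lambda$ is nonempty. It consists of those $\mu$ for which both $\hat y$ and $\hat y+\varepsilon d$ maximize $\varphi_\lambda(y)+\mu^Ty$ for small $\varepsilon>0$. We claim that
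$$v\in R(u)\iff\mathcal M_\lambda(d)\cap\mathbb R^3_+\ne\emptyset\ \text{ for some }\lambda\in\Lambda,\ d\in\mathcal E. \tag{5.2}$$

If (3.1) holds with $Q=Q(\lambda,\mu)$, then $\lambda\in\Lambda$ by the proof of Theorem 3.2(i), and $\mu\in\mathcal M_\lambda(d)$ for $d=r(Az'-\hat y)$. Conversely, let $0\le\mu\in\mathcal M_\lambda(d)$. Take $z$ as in (5.1), and let $z'$ attain $\varphi_\lambda(\hat y+\varepsilon d)$. Then $z,z'\in Q(\lambda,\mu)$, and (3.1) holds with $r=1/\varepsilon$. This proves (5.2).

Let $I$ be the set of coordinates that vanish on all of $\Lambda$. By (5.1), $\mathcal M_\lambda(d)+\operatorname{cone}\Lambda\subseteq\mathcal M_\lambda(d)$. Hence in (5.2) it suffices to require $\mu_i\ge0$ for $i\in I$. If $I=\emptyset$, accept. Otherwise there are two cases.

*Case 1: $\Lambda=\{\lambda\}$.* Choose $j\notin I$, and project $\mathcal M_\lambda$ along $\lambda$ onto the plane $\{\mu_j=0\}$. This preserves $\mu^Td$ for $d\in\mathcal E$ and $\mu_i$ for $i\in I$. Let $\mathcal M$ be the image, and let $\mathcal M(d)$ be its face maximizing $\mu^Td$. We must decide whether
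$$\Gamma:=\bigcup_{d\in\mathcal E}\mathcal M(d)\qquad\text{meets}\qquad\Theta:=\{\mu\mid\mu_j=0,\ \mu_i\ge0\text{ for }i\in I\}.$$

The set $\Gamma$ is connected. Indeed, for each of the finitely many faces $\Phi$ of $\mathcal M$, the set $\{d\in\mathcal E\mid\Phi\subseteq\mathcal M(d)\}$ is closed. Each $\mathcal M(d)$ is nonempty and convex. So a partition of $\Gamma$ into two nonempty closed sets would induce such a partition of the convex set $\mathcal E$.

Compute one point of $\Gamma$, and accept if it lies in $\Theta$. If it does not, then $\Gamma$ meets $\Theta$ exactly when it meets the boundary of $\Theta$ in the plane. This boundary consists of two rays. For each ray $\ell$, the set $\Gamma\cap\ell$ is a union of faces of the interval $\mathcal M\cap\ell$. If it is nonempty, it contains an endpoint of that interval. So at most four points need testing. Such a point lies in $\Gamma$ exactly when the normal cone to $\mathcal M\subseteq\mathbb R^3$ at that point meets $\mathcal E$.

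*Case 2: $\Lambda$ is a nondegenerate segment.* We may assume that $I=\{3\}$. By (5.1), $\mathcal E\subseteq\mathbb Re_3$.

Suppose that $\mathcal E$ contains a nonnegative multiple of $e_3$. Then $v\in R(u)$ exactly when some $\lambda\in\Lambda$ and $\mu\in\mathcal M_\lambda$ have $\mu_3\ge0$. This is one linear program.

Otherwise, each $\mathcal M_\lambda(d)$ consists of the minimizers of $\mu_3$. Then $v\in R(u)$ exactly when $g(\lambda):=\min\{\mu_3\mid\mu\in\mathcal M_\lambda\}$ is nonnegative somewhere on $\Lambda$. Since $g$ is convex, it suffices to evaluate it at the two endpoints of $\Lambda$.

The procedure uses a bounded number of the operations in Lemma 2.3(i), so it runs in polynomial time. □

**Proposition 5.2.** *Deciding whether $v\in DW(u)$ is in $\exists\mathbb R$. For each fixed $m$, it is in NP.*

*Proof.* Let $\Psi(\varepsilon)$ state that there are $t\in(0,\varepsilon)$, $u'$, $v'$, $z\in K$, $\lambda\in\Delta$ and $\eta\ge0$ such that $\|(u',v')-(u,v)\|_\infty\le\varepsilon$ and
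$$\hat y+tv'=F(tu')(tu'-z),\qquad F(tu')^T\lambda+H^T\eta=0,\qquad\eta^T(h-Hz)=0 .$$
By (2.1), $v\in DW(u)$ if and only if $\Psi(\varepsilon)$ holds for every $\varepsilon>0$. We remove this quantifier by the method of [5].

The formula $\Psi$ has degree at most four and is monotone in $\varepsilon$. If the infimum of its truth set is positive and finite, it is a root of a nonzero polynomial from Lemma 2.3(iii). By Cauchy's root bound, it then exceeds $\varepsilon_0:=2^{-2^{p(\ell)+1}}$. Thus $v\in DW(u)$ is equivalent to $\Psi(\varepsilon_0)$. The number $\varepsilon_0$ is defined by polynomially many squarings of $1/2$, which proves the first claim.

Now fix $m$. Guess a face $Q$ with active rows $H_I$, and check that $v\in D_Q$. By Lemma 3.1, it remains to certify that the system
$$0<t\le\varepsilon,\quad\lambda\in\Delta,\quad\|u'-u\|_\infty\le\varepsilon,\quad\eta\ge0,\quad F(tu')^T\lambda+H_I^T\eta=0$$
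is solvable for arbitrarily small $\varepsilon$. For fixed $\theta=(\varepsilon,t,\lambda)$, the last three conditions are linear in $(u',\eta)$. Put them in standard form $U(\theta)w=b(\theta)$, $w\ge0$, with entries of degree at most two in $\theta$.

A feasible system of this form has a basic solution, determined by a nonsingular square submatrix of $U(\theta)$, possibly empty. There are finitely many submatrices, so one of them works for arbitrarily small $\varepsilon$. Guess it as well.

By Cramer's rule, the statement that this submatrix is nonsingular and yields a feasible solution is a conjunction of polynomially many sign conditions. Their polynomials have $m+2$ variables and polynomial degree and bit size, so they can be computed in polynomial time by interpolation. Finally, we check that for every $\delta>0$ these conditions hold at some $\theta$ with $0<t\le\varepsilon<\delta$ and $\lambda\in\Delta$. This sentence has $m+3$ variables, and Lemma 2.3(ii) decides it in polynomial time. □

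Combining these results gives the classification announced in the introduction.

**Theorem 5.3.** *Consider the problem of deciding whether $v\in DW(\hat x,\hat y)(u)$, for rational data, an affine operator $F$, a polytope $K$ given by inequalities, and the ordering cone $\mathbb R^m_+$.*

(i) *For arbitrary $F$, and also for monotone $F$, the problem is in P for $m\le2$, NP-complete for each fixed $m\ge3$, and $\exists\mathbb R$-complete when $m$ is part of the input.*

(ii) *For strongly monotone $F$, it is in P for $m\le3$. It is NP-complete for each fixed $m\ge4$, and also when $m$ is part of the input.*

*Proof.* The upper bounds follow from Theorem 3.2(ii), (iv) and Propositions 5.1 and 5.2. The lower bounds follow from Corollary 4.3(i) and Theorems 4.5 and 4.6. Repeating a row of $F$ extends them to larger fixed $m$. □

**Remark 5.4.** For the problems in Theorem 5.3, the estimate of [18, Theorem 4.2] can therefore be replaced by an exact, polynomially decidable formula for two criteria, and for three under strong monotonicity. Unless P = NP, neither number can be increased.
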